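# Estimating Pictorial Structure Scores from $n^{o(1)}$ of $n$ Parts

Claude

*Autonomous unpublished manuscript*

### Linear Springs on All Trees, Quadratic Springs on Shallow Trees and Chains

## Abstract

We study how many part filters must be evaluated to score a tree-structured deformable model on an image. With $n$ parts and $k$ locations, dynamic programming evaluates every filter and takes time of order $nk$. We show that, for part scores in $[0,1]$ and any fixed $\varepsilon>0$, a random set of $n^{o(1)}\log k$ filters suffices to estimate the optimal score at every root location within $\varepsilon n$. The guarantee holds with high probability on each image, and no training data is used. It covers springs of bounded stiffness in three settings: linear springs on arbitrary trees, quadratic springs on trees of logarithmic depth, and quadratic springs on chains. The first two extend to grammars with bounded choice size and bounded nesting of choices.

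More precisely, the factor $n^{o(1)}$ is $n^{O(\log\log\log n/\log\log n)}$, and for linear springs $n^{\Omega(1/\log\log n)}$ filters are necessary. The geometry of springs is essential: with arbitrary pairwise costs and polynomially many labels, $n^{1-\eta}$ filters can be necessary for any $\eta>0$.

# Chapter 1: Introduction

A pictorial structure represents an object by parts joined with springs [6]. When the springs form a tree, dynamic programming finds the best placement [4]. It first runs every part filter over the whole image, so detection slows down in proportion to the detail of the model.

Girshick [9] identified this cost as an obstacle to rich visual grammars. He argued that fast detection would require inadmissible heuristics. He also hypothesized that pruning could make matching somewhat independent of the number of parts. His theorems bound the probability that learned heuristics and thresholds make a mistake on a star model. They do not bound the work that is saved.

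We ask whether such a saving can be guaranteed on every image. For a star model this is easy if a small additive error is allowed. Given the root, the parts contribute separately, so we can average over a random sample of them. In a deep model this fails. Once most parts are deleted, the springs can bend to please the few that remain, and the sample may score well although the full model scores badly.

We overcome this difficulty in four steps.

1. We give a sampling algorithm for AND/OR hierarchies (Chapter 2). It prunes each choice to a short list, which prevents overfitting, and extends the lists over several passes by online learning.

2. We convert spring models into such hierarchies (Chapter 3). For part scores in $[0,1]$ and springs of bounded stiffness, $n^{o(1)}\log k$ filter evaluations give all root scores within $\varepsilon n$ (Theorem 7). This holds for linear springs on any tree, and for quadratic springs on any tree of depth $O(\log n)$. The degrees are unrestricted.

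3. We extend the result to quadratic chains, and to grammars with boundedly many alternatives per choice and boundedly many nested choices (Chapter 4).

4. We show that the bound is nearly optimal for linear springs, and that no such bound holds for general pairwise costs (Chapter 5).

The results are asymptotic, and the constants are far too large for a practical detector. The algorithm estimates root scores and does not return part placements. Quadratic springs on general deep trees remain open.

## 1.1 The Model

A model is a rooted tree of parts, and $\pi(v)$ denotes the parent of $v$. The location set $\mathcal L\subset\mathbb Z^2$ is a rectangular grid of $k\ge2$ points with its lowest corner at the origin. We subtract each part's rest offset from its location. In the undeformed model, all parts therefore have the same location.

Part $v$ has a positive integer weight $w_v$, and the image determines a score map $m_v:\mathcal L\to[0,w_v]$. To *evaluate* $v$ is to obtain this whole map. The maps are arbitrary. We write $W=\sum_v w_v$ and assume $W\le n$. The main case is $w_v=1$ and $W=n$; other weights are needed only for grammars.

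Each non-root part has a known spring $d_v:\mathbb Z^2\to[0,\infty)$ with $d_v(0)=0$. The score at root location $l$ is

$$S(l)=\max_{x:\ x_{\rm root}=l}\ \sum_v m_v(x_v)-\sum_{v\ne{\rm root}}d_v(x_v-x_{\pi(v)}).\tag{1.1}$$

The undeformed configuration has nonnegative score. Hence $0\le S(l)\le W$, and an optimal configuration has total spring cost at most $W$.

Fix a stiffness bound $\kappa\ge1$, and let $|\cdot|$ be the Euclidean norm. We consider two kinds of spring.

- A **linear spring** is $\kappa$-Lipschitz and satisfies $d(z)\ge|z|/\kappa-\kappa$. Examples are the $\ell_1$, Euclidean and Huber costs. Convexity is not required.
- A **quadratic spring** is a sum, over the two coordinates, of functions $q(t)=at^2+bt$ with $1/\kappa\le a\le\kappa$ and $|b|\le a$. This is the form used in [9], centered at its integer minimizer.

Different edges may have different springs.

## 1.2 Parameters

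Logarithms are binary unless written $\ln$. We assume that $n$ is sufficiently large in terms of $\kappa$ and $\varepsilon$. Implied constants may depend on $\kappa$. Throughout,

$$M=\lfloor(\log n)^{1/50}\rfloor,\qquad N=M^3,\qquad \omega=M^{-10},\qquad \zeta=(\log n)^{-2},$$

$$Z=2^{\lceil(\log\log n)^3\rceil},\qquad p=3\log Z,\qquad R=\left\lceil\frac{\log n}{(\log\log n)^2}\right\rceil .$$

Roughly, $M$ is a branching factor, $\zeta$ is the precision used at each level, and $R$ is the number of passes.

# Chapter 2: Evaluating AND/OR Hierarchies by Sampling

This chapter does not involve springs. We describe an algorithm for a general max-sum recursion and identify the condition under which it is accurate.

## 2.1 Hierarchies

A *hierarchy* is a rooted tree of *nodes*, of height $h$. Each node $P$ has a finite set of states and a weight $w(P)>0$. The weight of an internal node is the sum of its children's weights, and the top node has weight $W$.

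A leaf has values $V_P(s)\in[0,w(P)]$, all revealed by one evaluation. At an internal node, each state $s$ has a finite set $A(s)$ of actions. An action $a$ has a known cost $c(s,a)$. It gives each child $Q$ a state $a_Q$ or switches that child off, in which case the child contributes zero. Values are defined by

$$V_P(s)=\max_{a\in A(s)}\Big(\sum_QV_Q(a_Q)-c(s,a)\Big).$$

States are thus the OR vertices of an AND/OR graph, and actions are its AND vertices.

Let $L^0_P(s)$ and $U^0_P(s,a)$ be the values of a state and of an action when all leaf values are zero. These quantities do not depend on the image. Call $a$ *useful* if $U_P^0(s,a)\ge L_P^0(s)-w(P)$. We require each internal node to be of one of two kinds.

- At a **simple** node, every state has at most $2^p$ useful actions.
- At a **learned** node, there are at most $n^4$ state–action pairs, and every state has a designated *default action*.

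## 2.2 Shortlists

In pass $r=1,\dots,R$, we prune $A(s)$ to a *shortlist* $A^r(s)$. The pruned hierarchy has values

$$U^r_P(s,a)=\sum_QL^r_Q(a_Q)-c(s,a),\qquad L^r_P(s)=\max_{a\in A^r(s)}U^r_P(s,a),$$

with $L^r=V$ at the leaves.

At a simple node, the shortlist consists of all useful actions. At a learned node, it starts with the default action $a^\circ$ and gains two actions in each pass: a leader $f_r$ and a random draw $g_r$.

These two actions are chosen using estimates $\hat U^t$ of $U^t$ for $t<r$. We put $\hat U^0=U^0$, and define the other estimates in Section 2.3. Fix $P$ and $s$, omit them from the notation, and write $w=w(P)$. The leader $f_r$ maximizes $\hat U^{r-1}$. Define a baseline and a truncated gain by

$$b_r=\max\{\hat U^r(a^\circ),\hat U^r(f_r)\},\qquad \gamma_r(a)=\min\{\omega w,\ (\hat U^r(a)-b_r)^+\}.$$

The draw $g_r$ uses fresh randomness and has distribution

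$$\Pr(g_r=a)\ \propto\ \exp\Big(\alpha\sum_{1\le t<r}\gamma_t(a)\Big),\qquad \alpha=\frac1{\sqrt\omega\,w}.\tag{2.1}$$

Every shortlist has at most $2^p$ members. Shortlists only grow, and each contains a maximizer of $U^0$. By induction on height, whatever the estimates are,

$$L_P^0\le L_P^1\le\dots\le L_P^R\le V_P\le L_P^0+w(P).\tag{2.2}$$

An action that is not useful therefore has $U^r<L^0$. Consequently, at a simple node, $L^r$ equals the maximum of $U^r$ over *all* actions.

## 2.3 Efficient Computation

Define the normalized value $y^r_P=(L^r_P-L^0_P)/w(P)\in[0,1]$, which is zero for a node that is switched off. If the child $Q$ is drawn with probability $w(Q)/w(P)$, then

$$U^r_P(s,a)=U^0_P(s,a)+w(P)\,\mathbb E_Q\,y^r_Q(a_Q).$$

We estimate this expectation from many crude samples and a few accurate ones. Each call below returns a whole table, and all entries use the same sampled children.

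**Algorithm 1** Estimating pruned values

```text
procedure VALUE(P, r, j)                  ▷ estimates y^r_P
    if j = 0 then return the zero table
    if P is a leaf then evaluate P and return V_P / w(P)
    build P's shortlists through pass r, unless already stored
    Ũ ← SUM(P, r, j+1)
    return s ↦ (max over a in A^r(s) of Ũ(s,a) − L^0_P(s)) / w(P)

procedure SUM(P, r, j)                    ▷ estimates U^r_P
    J ← j+1
    for i = 1 to J do
        repeat 144·p·16^(J−i) times, independently
            draw a child Q with probability w(Q)/w(P)
            D ← VALUE(Q, r, i) − VALUE(Q, r, i−1)
            record the table (s,a) ↦ D(a_Q)
        Y_i ← average of the recorded tables
    return U^0_P + w(P)·(Y_1 + ... + Y_J)
```

Let $j_0=\lceil\log(4/\zeta)\rceil$ and $\nu=\lceil6\log n\rceil$. For $t\ge1$, we define $\hat U^t_P$ as the entrywise median of $\nu$ dedicated runs of $\mathrm{SUM}(P,t,j_0)$.

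For the analysis, imagine that all these estimates and all shortlists are generated in advance, from the leaves upward. Generating them on first request gives the same distribution. Note that the sequence of calls does not depend on the leaf values.

**Lemma 1** (Accuracy and cost of estimation). *Condition on the shortlists used by a call. Every entry of $\mathrm{VALUE}(P,r,j)$ has error at most $2^{-j}$ in $L_p$ norm. Every entry of $\mathrm{SUM}(P,r,j)$ has error at most $2^{-j}w(P)$ in that norm. If $P$ has height at most $h$, then $\mathrm{VALUE}(P,r,j)$ generates at most*

$$32^j\,(2^{21}p)^h\,G^r,\qquad G=R\,\nu\,32^{j_0}=(\log n)^{O(1)},$$

*calls to $\mathrm{VALUE}$, including those needed to build shortlists.*

*Proof.* We use induction on height. The cases of a leaf and of $\mathrm{VALUE}(P,r,0)$ are immediate.

In SUM, the expectations of the $Y_i$ telescope, so their sum has bias at most $2^{-J}$. An entry recorded at level $i$ has $L_p$ norm at most $3\cdot2^{-i}$. By symmetrization and Khintchine's inequality, the average of $m$ independent copies of a variable $X$ differs from its mean by at most $2\sqrt{p/m}\,\|X\|_p$ in $L_p$ norm. Hence

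$$\|Y_i-\mathbb EY_i\|_p\le\tfrac12\,2^{-i}4^{-(J-i)}.$$

These bounds sum to at most $2^{-J}$. Adding the bias proves the claim for SUM.

The maximum of $2^p$ absolute errors has $L_p$ norm at most twice the largest individual norm. This proves the claim for VALUE.

For the cost, put $X=(2^{21}p)^{h-1}G^r$. A run of $\mathrm{SUM}(P,r,j)$ generates at most

$$\sum_{i\le J}288p\,16^{J-i}32^iX\le2^{15}p\,32^jX$$

calls. The run inside $\mathrm{VALUE}(P,r,j)$ therefore generates at most $2^{20}p\,32^jX$. Building the shortlists takes at most $R\nu$ runs with accuracy index $j_0$ and pass index below $r$. These generate at most $R\nu\,2^{15}p\,32^{j_0}X/G=2^{15}pX$ calls. The total is at most $2^{21}p\,32^jX$. ∎

By Chebyshev's inequality, an entry of $\mathrm{SUM}(P,t,j_0)$ errs by more than $\zeta w(P)$ with probability at most $1/16$. The median does so with probability at most $2^{-\nu}$. Thus, at any learned node, with probability at least $1-\zeta$,

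$$|\hat U^t_P(s,a)-U^t_P(s,a)|\le\zeta w(P)\quad\text{for all }s,\ a\text{ and }t\le R.\tag{2.3}$$

## 2.4 Near-Optimality of the Pruned Hierarchy

Leaders alone can move an improvement up the hierarchy as slowly as one learned node per pass. That would require about $h$ passes, which is too expensive. The next lemma shows that the delay is only a small fraction of a pass when the default action is nearly right.

Call an action $a$ *narrow* at state $s$ if

$$U^r_P(s,a)\le U^r_P(s,a^\circ)+\omega w(P)$$

for every $r\ge1$ and every outcome of the randomness.

**Lemma 2** (Loss at one node). *Fix a learned node of weight $w$, a state $s$ and an action $a$. Let $\Delta=\sum_{r=1}^R(U^r(s,a)-L^r(s))$. Then $\mathbb E\Delta\le(1+5R\zeta)w$. If $a$ is narrow, then*

$$\mathbb E\Delta\le\big(\sqrt\omega\,(\ln|A(s)|+2)+5R\zeta\big)w.$$

*Proof.* By (2.2), $\Delta\le Rw$ always. Failure of (2.3) therefore contributes at most $R\zeta w$.

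Condition on all shortlists below the node and on its estimates, and assume (2.3). This fixes every $U^r$, $f_r$ and $\gamma_r$. The draws $g_r$ still have distribution (2.1). Put $\mu_r=\max_{a'}U^r(a')$. Since $U^r\ge U^{r-1}$,

$$L^r\ge U^r(f_r)\ge\mu_{r-1}-2\zeta w.\tag{2.4}$$

It follows that $\Delta\le U^R(a)-U^0(a)+2R\zeta w\le w+2R\zeta w$. This proves the first claim.

Now let $a$ be narrow. Then $\hat U^r(a)\le b_r+\omega w+2\zeta w$, so

$$b_r+\gamma_r(a)\ge U^r(a)-3\zeta w.$$

The shortlist contains $a^\circ$, $f_r$ and $g_r$, so $L^r\ge b_r+\gamma_r(g_r)-\zeta w$. Therefore

$$\Delta\le\sum_r\big(\gamma_r(a)-\gamma_r(g_r)\big)+4R\zeta w.$$

Let $\Gamma_r=\max_{a'}\gamma_r(a')$. We have $\Gamma_r\le\omega w$ by definition. By (2.3) and (2.4), we also have $\Gamma_r\le\mu_r-\mu_{r-1}+4\zeta w$. Hence $\sum_r\Gamma_r\le2w$ and $\sum_r\Gamma_r^2\le2\omega w^2$.

Since $e^x\le1+x+x^2$ for $x\le1$, pass $r$ increases the natural logarithm of the normalizing constant in (2.1) by at most $\alpha\,\mathbb E\gamma_r(g_r)+\alpha^2\Gamma_r^2$. That logarithm starts at $\ln|A(s)|$ and ends at no less than $\alpha\sum_r\gamma_r(a)$. Thus

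$$\sum_r\big(\gamma_r(a)-\mathbb E\gamma_r(g_r)\big)\le\frac{\ln|A(s)|}{\alpha}+2\alpha\omega w^2=\sqrt\omega\,(\ln|A(s)|+2)\,w.\qquad∎$$

A *plan* starts from a state $l$ of the top node and chooses an action at every internal node it reaches. Its value is the sum of the leaf values it reaches, minus the costs of its actions.

A learned node reached by the plan is *wide* unless its chosen action is narrow and $\ln|A(s)|\le M^4$. The *wide weight* of the plan is the total weight of its wide nodes.

**Theorem 3** (Pruning loses little). *For any fixed plan from $l$, with value $v$ and wide weight $X$,*

$$\mathbb E\,L^R_{\rm top}(l)\ge v-\frac{X+2hW/M}{R}-5\zeta hW.$$

*Proof.* For each $r$, the difference $v-L^r_{\rm top}(l)$ equals the sum of $U^r_P(s,a)-L^r_P(s)$ over the plan's internal nodes, by telescoping. At simple nodes these terms are nonpositive.

Sum over $r$ and apply Lemma 2 at the learned nodes. The internal nodes have total weight at most $hW$, and $\sqrt\omega(M^4+2)\le2/M$. Finally, divide by $R$ and use $L^R\ge L^r$. ∎

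## 2.5 Related Work

Cascades for part models [9, 3] choose their thresholds from training examples. Their error guarantees refer to a distribution of inputs, and their savings are measured experimentally. We know of no earlier guarantee, for arbitrary score maps on general spring trees, that is sublinear in the number of parts.

The closest techniques come from string alignment, which corresponds to a chain with one-dimensional locations. Andoni, Krauthgamer and Onak [2] recursively sample one string to approximate edit distance within a polylogarithmic factor. Mao and Rubinstein [10] obtain approximation schemes for edit distance and longest common subsequence, saving a factor $2^{\log^{\Omega(1)}n}$ over quadratic time. They identify the overfitting problem and observe that an optimal path is nearly straight at most scales. Our Lemma 6 is a version of this observation for trees.

A preprint of OpenAI [11] gives a $(1+\varepsilon)$-approximation of unit-cost edit distance in time $n^{1+o(1)}$. That is a stronger approximation guarantee for that problem, and we claim no improvement on it. Our use of repeated passes and online learning may overlap with its methods. Our results concern arbitrary score maps, planar locations and trees of unbounded degree.

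Algorithm 1 is multilevel Monte Carlo [8], applied recursively as in work on nested expectations [13]. Rule (2.1) is Hedge [7]. The tree partition used below for linear springs is of the kind used in top trees [1].

# Chapter 3: From Spring Models to Hierarchies

We treat two cases together:

- **(A)** The springs are linear and the tree is arbitrary.
- **(B)** The springs are quadratic and the tree has depth at most $\kappa\log n$.

## 3.1 Two Simplifications

Let $x^*$ be an optimal configuration for root location $l$, and let $\sigma_v=x_v^*-x^*_{\pi(v)}$ be the stretch of spring $v$. The total spring cost is at most $W$. Quadratic springs satisfy $|t|\le t^2\le2\kappa q(t)+1$ for integer $t$. Hence

$$\sum_v|\sigma_v|=O(W)\ \text{ in both cases},\qquad \sum_v|\sigma_v|^2=O(W)\ \text{ in case (B)}.\tag{3.1}$$

**Small grids.** By (3.1), every part lies within $O(n)$ of the root. Partition $\mathcal L$ using a square tiling of side $n$, and enlarge each tile within $\mathcal L$ by this margin. Each location belongs to $O(1)$ enlarged tiles. We solve each tile separately, using the same sampled children on all of them. We may therefore assume $k=O(n^2)$ when constructing the hierarchy.

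**Lipschitz springs.** For an integer $\Lambda\ge2$, let $q^\Lambda$ agree with $q$ on $[-\Lambda-1,\Lambda+1]$ and continue with constant increments on each side.

In case (B), let $W_v$ be the weight of the subtree at $v$. Replace both coordinates of spring $v$ by $q^\Lambda$, where $\Lambda$ is least with $\Lambda(\Lambda-1)>\kappa W_v$. No optimal configuration pays more than $W_v$ on this spring, since placing the whole subtree at the parent's location would be better. Both models therefore use only displacements $|t|<\Lambda$, and $S$ is unchanged. The new spring is $O(\sqrt{W_v})$-Lipschitz, and $|\sigma_v|=O(\sqrt{W_v})$.

## 3.2 Pieces

A *piece* is a connected set of non-root parts with at most one edge leading down out of it. If that edge exists, its upper endpoint is the *exit* of the piece. The initial pieces are the subtrees of the root's children.

We divide a piece $P$ of weight $w$ by choosing a set of *hubs*.

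- **Case (A).** Repeatedly mark a lowest part whose remaining subtree in $P$ has weight greater than $w/M$, and remove that subtree. This marks fewer than $M$ parts. Add the top part and the exit, and close the set under lowest common ancestors. This gives at most $2M+4$ hubs.
- **Case (B).** Take the parts $v$ with $W_v>w/M$ that lie fewer than $M^2$ edges below the top of $P$. There are fewer than $M$ at each depth, so there are at most $M^3$ hubs.

After the hubs are deleted, each remaining component has at most one hub directly below it. Otherwise it would contain the lowest common ancestor of two hubs. We call the component a *link* if it has such a hub, and a *pendant* otherwise. Links and pendants are pieces, and we divide them recursively. In case (B) there are no links, and pieces have no exits.

Each smaller piece has weight at most $w/M$ or, in case (B), starts $M^2$ edges deeper. Pieces are therefore nested to depth $O(\log n/\log\log n)$. Every non-root part becomes a hub exactly once.

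The *blocks* of $P$ are of two kinds. Each link is a block. Each hub, together with its pendants, is a block whose exit is defined to be the hub. There are at most $N$ blocks, and they form a tree.

Put $\kappa_P=\kappa$ in case (A). In case (B), put $\kappa_P=c\sqrt{w(P)}$, with the constant $c$ large enough that all springs of $P$ are $\kappa_P$-Lipschitz. The natural length scale of $P$ is

$$\lambda_P=w(P)/\kappa_P.$$

Let $F_P(x,y)$ be the best score of the parts and springs of $P$ under two conventions. The parent of its top part is regarded as lying at $x$. A penalty $\kappa_P|x_o-y|$ is charged for its exit $o$. We call $x$ the *input* and $y$ the *output*. For a piece without an exit, we omit $y$ and its penalty, here and below. The function $F_P$ is $\kappa_P$-Lipschitz in each argument.

Let $F^0_P$ be the same quantity with all part scores zero. For a hub block of $P$, define $F$ in the same way, but with penalty coefficient $N\kappa_P$.

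## 3.3 The Hierarchy

The *coarse grid* of $P$ consists of the locations whose coordinates are multiples of the largest power of two not exceeding $\max(1,\zeta\lambda_P)$. The *fine grid* is defined with $\zeta\lambda_P/Z$ in place of $\zeta\lambda_P$, and contains the coarse grid. Rounding a location down to these grids moves it by at most $2\zeta\lambda_P$ and $2\zeta\lambda_P/Z$ respectively.

A pendant of $P$ is *large* if its weight is at least $w(P)/Z$, and *small* otherwise. There are at most $Z$ large pendants.

The leaves of the hierarchy are the parts, with values $m_v$. There are five types of internal node. Their states are those that some action of the parent node can assign.

1. **Top node** (simple). Its states are the root locations $l$. Its only action has cost zero and gives $l$ to the root's leaf and to each initial piece.

2. **Piece node** for $P$ (simple). Its only child is the split node of $P$. From state $(x,y)$, it may *give up*, switching off the child at cost $-F^0_P(x,y)$. Alternatively, it may give the child any coarse pair $(x',y')$ with $|y'-x'|\le M^3\lambda_P$, at cost $2\kappa_P(|x-x'|+|y-y'|)$.

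3. **Split node** for $P$ (learned). Its children are a piece node for each link and a hub node for each hub. From state $(x,y)$, an action assigns each block a coarse output within $M^3\lambda_P$ of $x$. The block containing the exit of $P$ must have output $y$. A block's input is its parent block's output, or $x$ for the top block. The cost is zero.

4. **Hub node** for a hub $v$ of $P$ (simple). From state $(x,y)$, an action is a fine location $z$, at cost $d_v(z-x)+N\kappa_P|z-y|$. It gives $z$ to each large pendant of $v$ and to the pixel node of $v$.

5. **Pixel node** for $v$ (learned). From state $z$, an action is a location $z'$ that rounds to $z$ on the fine grid, at cost $3Z\kappa_P|z-z'|$. It gives $z'$ to the leaf $v$ and to each small pendant of $v$. The default action is $z'=z$.

It remains to define the default action at a split node. The *spine* is the path of blocks from the top of $P$ to its exit, and is empty if there is no exit. The last spine block has output $y$. Every other spine block $C$ has output

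$$x+(y-x)\,\frac{\text{weight of the spine from the top through }C}{w(P)},$$

rounded down to the coarse grid. A block off the spine has output equal to its input.

The hierarchy has height $h=O(\log n/\log\log n)$.

**Lemma 4** (Properties of the hierarchy).

1. *$V_{\rm top}(l)\le S(l)$ for every $l$.*
2. *The requirements of Section 2.1 hold, and $\ln|A(s)|\le M^4$ at split nodes. Counting only useful actions at simple nodes, every node has at most $k\,2^{O(M^4)}$ state–action pairs.*
3. *A split action is narrow if each of its outputs is within $M^{-17}\lambda_P$ of the default output.*

*Proof.* (1) We show by induction that $V\le F$ at piece, split and hub nodes. At a piece node, this follows from $F_P^0\le F_P$ and the Lipschitz property of $F_P$.

At a hub node, place the hub at the location $z'$ chosen by its pixel node. Using $z'$ in place of $z$ affects the hub's spring, its output penalty and its large pendants. The loss is at most $(1+N+Z)\kappa_P|z-z'|$, which the pixel cost covers.

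At a split node, combine optimal placements of the blocks. Measure the top spring of each lower block from its true parent, instead of from its input. This loses at most $\kappa_P$ times the distance between the parent block's exit and its output. A link has one block below it, and a hub has at most $N-1$. The blocks' penalties therefore cover these losses, as well as the exit penalty of $P$.

The claim for the top node follows.

(2) Consider a piece node and a move of total length $t$. By (1) applied to zero scores, this action has $U^0\le F^0_P(x,y)-\kappa_Pt$. Giving up shows that $L^0\ge F^0_P(x,y)$. Useful moves thus have $t\le\lambda_P$, and there are $O(\zeta^{-4})$ of them.

At a hub node, all children have $L^0=0$. Comparison with the action $z=y$ shows that useful actions have $|z-y|\le\lambda_P$. There are $O(Z^2\zeta^{-2})$ of them. Both counts are below $Z^3=2^p$.

At a split node, each of at most $N$ outputs has $O(M^6\zeta^{-2})$ possible values. Hence $\ln|A(s)|=O(M^3\log\log n)\le M^4$. A pixel node has $k$ state–action pairs in total. Every node has at most $k(\log n)^{O(1)}$ states. These counts give the remaining claims.

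(3) The children of a split node are simple. Their tables $L^r$ are therefore maxima over action sets that do not depend on the state. Each action value is $N\kappa_P$-Lipschitz in the input and in the output, so the same is true of $L^r$. The stated change of outputs alters the split node's $U^r$ by at most

$$2N^2\kappa_PM^{-17}\lambda_P=2M^{-11}w(P)\le\omega w(P).\qquad∎$$

## 3.4 A Plan from the Optimal Configuration

In case (A), call a piece *steep* if $\sum_{v\in P}|\sigma_v|>Mw(P)$. In case (B), no piece is called steep.

Our plan gives up at steep pieces. At any other piece, it rounds the true boundary locations in $x^*$ to the coarse grid, and does the same for the exits of the blocks. A hub node rounds $x_v^*$ to the fine grid, and its pixel node chooses $x^*_v$.

These actions are allowed. Before rounding, the exits lie within $Mw(P)$ of the input in case (A), and within $O(M^2\sqrt{w(P)})$ in case (B). Both distances are $o(M^3\lambda_P)$.

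**Lemma 5** (The plan is nearly optimal). *The plan has value at least $S(l)-O(W/M)$.*

*Proof.* The steep pieces reached by the plan are disjoint. By (3.1), their total weight is $O(W/M)$. At the true boundary locations, giving up loses at most the weight of the piece.

All other losses come from rounding, and we charge them to the piece whose grid is used. Recall that $\kappa_P\lambda_P=w(P)$, and that $\kappa_Q\le\kappa_P$ for $Q\subset P$. For a piece $P$, the losses are:

- $O(\zeta w(P))$ at its own piece node and at each link;
- $O(N\zeta w(P))$ at each hub, including its pixel node;
- $O(\zeta w(P)/Z)$ at each large pendant.

Small pendants receive their true input. The loss charged to $P$ is thus $O(N^2\zeta w(P))$. The total is $O(N^2\zeta hW)=O(W/M)$. ∎

**Lemma 6** (The default is usually nearly right). *The plan has wide weight $O(W\log n/\log Z)$.*

*Proof.* We count every pixel node as wide. A part contributes to the weight of its own pixel node. It contributes to another only when it enters a small pendant, which reduces the weight of its piece by a factor $Z$. Pixel nodes therefore have total weight at most $W(1+\log n/\log Z)$.

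For split nodes, we will define a defect $\delta(P)\ge0$ with two properties:

- $\sum_P\delta(P)=O(W)$;
- if $P$ is not steep, $w(P)\ge M^{18}$ and $\delta(P)\le M^{-44}w(P)$, then the plan's split action is narrow.

Each part lies in $O(1+\log n/M^2)$ pieces of weight below $M^{18}$. Given the two properties, wide split nodes therefore have total weight $O((M^{44}+\log n/M^2)W)$, which is within the stated bound.

*Case (B).* Let $\delta(P)$ be the sum of $|\sigma_v|^2$ over the hubs of $P$. The first property is (3.1).

For the second, note that all default outputs equal the input. A path in $P$ contains at most $M^2$ hubs. By Cauchy–Schwarz, each output of the plan differs from the default by at most

$$M\sqrt{\delta(P)}+O(\zeta\lambda_P)\le M^{-17}\lambda_P.$$

Lemma 4(3) applies.

*Case (A).* For a piece or block $C$, let $D_C$ be the displacement in $x^*$ from the parent of its top part to its exit. Put $D_C=0$ if it has no exit. Define

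$$\psi_C=(w(C),D_C)\in\mathbb R^3,\qquad \delta(P)=\sum_{\text{blocks }C\text{ of }P}|\psi_C|-|\psi_P|.$$

Sum this over all pieces. The terms for links cancel. The block of hub $v$ contributes at most $w_v+|\sigma_v|$ plus the weight of its pendants. Each pendant and each initial piece contributes minus its own weight. Hence $\sum_P\delta(P)\le\sum_v|\sigma_v|=O(W)$.

Now fix $P$, and write $w=w(P)$ and $e=\psi_P/|\psi_P|$. The block weights sum to $w$, and the spine displacements sum to $D_P$. Therefore

$$\delta(P)\ge\sum_{C\text{ on spine}}\big(|\psi_C|-e\cdot\psi_C\big)+\sum_{C\text{ off spine}}\big(|\psi_C|-w(C)\big).\tag{3.2}$$

Every term is nonnegative, so $\delta(P)\ge0$.

For any unit vector $e'$, the component of $\psi$ orthogonal to $e'$ has squared length at most $2|\psi|(|\psi|-e'\cdot\psi)$. We apply this with $e'=e$ on the spine, and with $e'=(1,0,0)$ off it.

Suppose $P$ is not steep. Then $|\psi_C|\le2Mw$, so by (3.2) each orthogonal component has length at most $2\sqrt{Mw\,\delta(P)}$. The linear map $(t,D)\mapsto D-tD_P/w$ vanishes on $e$ and has norm at most $2M$. If $\delta(P)\le M^{-44}w$, we conclude that

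$$\Big|D_C-\frac{w(C)}{w}D_P\Big|\le4M^{-20.5}w\ \text{ on the spine},\qquad |D_C|\le4M^{-20.5}w\ \text{ off it}.$$

Adding over at most $N$ blocks, and allowing for rounding, each output of the plan differs from the default by at most

$$4M^{-17.5}w+O(\zeta\lambda_P+1).$$

For $w\ge M^{18}$ this is at most $M^{-17}\lambda_P$, and Lemma 4(3) applies. ∎

## 3.5 The Matching Theorem

**Theorem 7** (Matching from few parts). *Fix $\kappa\ge1$ and $\varepsilon>0$. There is a function*

$$T(n)=n^{O(\log\log\log n/\log\log n)}$$

*with the following property. Consider a model of total weight $W\le n$ that has either linear springs, or quadratic springs and depth at most $\kappa\log n$. For any $\delta\in(0,1/2)$, a randomized algorithm evaluates at most $T(n)\log(k/\delta)$ parts, chosen independently of the image. For every choice of score maps $m_v:\mathcal L\to[0,w_v]$, its output satisfies*

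$$\Pr\big(|\hat S(l)-S(l)|\le\varepsilon W\text{ for all }l\in\mathcal L\big)\ge1-\delta.$$

*After image-independent preprocessing that is polynomial in $n$ and $k$, it uses at most $k\,T(n)\log(k/\delta)$ further real-arithmetic operations per image.*

*Proof.* By (2.2) and Lemma 4, $L^R_{\rm top}(l)\le S(l)$ always. Theorem 3 and Lemmas 5 and 6 give

$$\mathbb E\big[S(l)-L^R_{\rm top}(l)\big]=W\cdot O\Big(\frac1M+\frac{\log n}{R\log Z}+\frac{h}{MR}+\zeta h\Big)=O\Big(\frac W{\log\log n}\Big).$$

Since $L^0_{\rm top}=0$, Lemma 1 shows that $W\cdot\mathrm{VALUE}({\rm top},R,j_0)$ estimates $L^R_{\rm top}$ with expected error at most $\zeta W$. For large $n$, Markov's inequality shows that each entry is within $\varepsilon W$ of $S(l)$ with probability at least $15/16$. The entrywise median of $O(\log(k/\delta))$ independent runs is then accurate at all locations with probability at least $1-\delta$.

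By Lemma 1, the logarithm of the number of calls in one run is

$$O(h\log p+R\log\log n)=O\Big(\frac{\log n\,\log\log\log n}{\log\log n}\Big).$$

Each call evaluates at most one part. By Lemma 4(2), each call accounts for $k\,2^{O(M^4)}$ operations over all tiles, and the second factor is absorbed in $T(n)$. The tables $F^0$, $L^0$ and $U^0$ are computed in advance by dynamic programming. For bounded $n$ we use exact dynamic programming on the tiles. ∎

In the language of [9], $\hat S+\varepsilon W$ is a heuristic for the root locations. On each image, with probability at least $1-\delta$, it is admissible everywhere and overestimates by at most $2\varepsilon W$. Thresholding it at $\tau$ keeps every location with $S\ge\tau$ and rejects every location with $S<\tau-2\varepsilon W$.

# Chapter 4: Contours and Grammars

## 4.1 Quadratic Chains

A deformable open contour is a chain of parts, rooted at one end. Its depth is too large for case (B), but it reduces to case (A).

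**Theorem 8** (Quadratic chains). *The conclusion of Theorem 7 holds for a chain of $n$ unit-weight parts with quadratic springs.*

*Proof.* Choose a constant $\Lambda\ge2$ with $\Lambda(\Lambda-1)\ge2\kappa/\varepsilon$, and replace every $q$ by $q^\Lambda$. The new springs are linear, with a constant stiffness bound. Since $q^\Lambda\le q$, the new score satisfies $S'\ge S$. We show that $S\ge S'-\varepsilon n/2$. Theorem 7 with error $\varepsilon/2$ then finishes the proof.

Take a configuration $(x_i)$ that is optimal for $S'$, and treat the two coordinates separately. Construct a configuration $(x_i')$ with the same root by moving from $x'_{i-1}$ toward $x_i$, as far as possible but at most $\Lambda$. It stays in the grid. Let $e_i=x_i-x'_i$.

For the $i$-th spring $q$, put $\Phi_i(e)=q^\Lambda(\Lambda+e)-q(\Lambda)$ for $e\ge0$ and $\Phi_i(e)=q^\Lambda(-\Lambda+e)-q(-\Lambda)$ for $e<0$. Then

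$$q(x'_i-x'_{i-1})+\Phi_i(e_i)=q^\Lambda(x_i-x_{i-1}+e_{i-1})\le q^\Lambda(x_i-x_{i-1})+\Phi_i(e_{i-1}).$$

If all springs are equal, this telescopes, so the spring cost does not increase. Moreover, $e_i\ne0$ forces a step of length $\Lambda$, which costs at least $\Lambda(\Lambda-1)/\kappa$. At most $\varepsilon n/2$ parts are then displaced, as required.

When the springs differ, the terms $\Phi_i$ do not telescope, and we use a slower repair with a larger constant $\Lambda$. Let $t_i$ be $x_i-x_{i-1}$ clipped to $[-\Lambda,\Lambda]$, and let $J=\sum_i|x_i-x_{i-1}-t_i|$. Each unit of $J$ costs at least $\Lambda/\kappa$, so $J\le\kappa n/\Lambda$. Also $\sum_it_i^2=O(n)$, with a constant that does not depend on $\Lambda$.

Define $x'_i$ by adding $t_i$ to $x'_{i-1}$ and then, unless the result is $x_i$, moving one unit toward $x_i$. Only clipping increases the lag $|x_i-x_i'|$, and each unit correction reduces it by one. There are thus at most $J$ corrections, and $x_i'=x_i$ at every uncorrected step.

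A correction increases the spring cost by $O(1+|t_i|)$ over $q(t_i)$, and $q(t_i)\le q^\Lambda(x_i-x_{i-1})$. By Cauchy–Schwarz, the total loss in scores and springs is

$$O(J+\sqrt{Jn})=O(n/\sqrt\Lambda).$$

Finally, project $x'$ onto the grid. This moves each step toward zero, so it increases no spring cost. It also fixes every part with $x'_i=x_i$. A sufficiently large constant $\Lambda$ makes the loss at most $\varepsilon n/2$. ∎

## 4.2 Grammars with Bounded Nesting

A *grammar* is a tree of unit-weight parts in which some parts are choices. A derivation starts at the root, keeps one child of each choice it reaches, and keeps all children of the other parts it reaches. The score $S(l)$ is now maximized over derivations as well as locations.

**Theorem 9** (Grammars). *Fix $\kappa,\varepsilon,C$ and $q$. Suppose that every derivation has at most $n$ parts, every choice has at most $C$ children, and every root-to-leaf path has at most $q$ choices. Suppose that the springs and depth are as in Theorem 7. Then $n^{o(1)}(\log k)^{q+1}$ evaluations suffice to estimate every $S(l)$ within $\varepsilon n$, with probability at least $2/3$.*

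*Proof.* We use induction on $q$, keeping $n$ fixed. We measure error relative to the largest derivation size, and allow a general failure probability $\delta$. The case $q=0$ is Theorem 7.

Replace each topmost choice $v$ and its subtree by a single part. Its weight $w_v$ is the largest derivation size of that subtree. Its score map is the maximum, over the children $c$ of $v$, of the score of the grammar consisting of $v$ and the subtree at $c$. This map takes values in $[0,w_v]$. The resulting model has the same score as the grammar, and its total weight is the largest derivation size.

By induction, each of these smaller grammars can be estimated within $\varepsilon w_v/2$, with failure probability $\delta/(2Cn)$. Fix independent estimates for all of them, clipped to $[0,w_v]$, but compute one only when it is requested. If all are accurate, they perturb $S$ by at most $\varepsilon/2$ times the total weight.

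Apply Theorem 7 to the perturbed model, with error $\varepsilon/2$ and failure probability $\delta/2$. For constant $\delta$, each of the $q+1$ stages multiplies the number of evaluations by $n^{o(1)}\log k$. ∎

This includes bounded mixtures of deep models whose parts are themselves bounded mixtures.

# Chapter 5: Lower Bounds

All parts in this chapter have unit weight.

Some inadmissibility is unavoidable. Suppose an algorithm never underestimates $S(l)$, and returns at most $\varepsilon n$ when all scores are zero. It must then have evaluated at least $(1-\varepsilon)n$ parts, because every unevaluated part could score one everywhere.

The remaining bounds apply to randomized, adaptive algorithms that succeed with probability at least $2/3$.

## 5.1 Springs Require More Than Polylogarithmically Many Parts

We use Theorem 1.3 of [2], with approximation factor $5$. It gives a constant $\beta$ with the following property. Let $X$ and $Y$ be strings of length $n$, and let an algorithm know $Y$ and query symbols of $X$. If it distinguishes edit distance $\mathrm{ed}(X,Y)>n/\beta$ from $\mathrm{ed}(X,Y)\le n/(5\beta)$, then it makes $2^{\Omega(\log n/\log\log n)}$ queries.

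**Theorem 10** (Near-optimality for linear springs). *There is a constant $\varepsilon>0$ such that estimating one root score within $\varepsilon n$ requires $n^{\Omega(1/\log\log n)}$ evaluations. This holds for a chain with $d(z)=|z|$ and $k=O(n)$.*

*Proof.* Take a root of score zero, followed by parts $1,\dots,n$. Use a one-row grid indexed by the offsets $-n,\dots,n$. Let $m_i(t)=1$ if $X_i=Y_{i+t}$, and $m_i(t)=0$ otherwise. Evaluating a part takes one query to $X$. Put $c=n-S(0)$.

An alignment gives offsets $t_i$ that change by one at each insertion or deletion. Each edit also loses at most one match. Hence $c\le2\,\mathrm{ed}(X,Y)$.

Conversely, take optimal offsets with $t_0=0$. Call $i$ a record if $i+t_i>j+t_j$ for all $j<i$. The quantity $E_i=\max_{j\le i}(j+t_j)-(i+t_i)$ is nonnegative, starts at zero, and satisfies

$$E_i\le E_{i-1}+|t_i-t_{i-1}|-\mathbf 1[i\text{ is not a record}].$$

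The number of non-records is thus at most the spring cost. The matching records form a common subsequence of length at least $n-c$, so $\mathrm{ed}(X,Y)\le2c$.

The two cases give $c>n/(2\beta)$ and $c\le2n/(5\beta)$. An estimate with $\varepsilon=1/(50\beta)$ separates them. ∎

## 5.2 General Pairwise Costs Require Nearly Linearly Many Parts

We now replace springs by arbitrary known costs between the labels of a part and its parent. Fischer, Goldhirsh and Lachish [5] showed that, even with four labels, testing a tree-structured property can require a number of queries that grows with the depth. We obtain a nearly linear bound for score estimation with polynomially many labels.

The construction hides information with random polynomials, as in secret sharing [12]. Repeating that idea directly would shrink the score gap at every level. We protect the gap with a graded family of intermediate instances.

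**Theorem 11** (Geometry is necessary). *For every $\eta>0$ and infinitely many $n$, there is a tree model with $n$ parts, $n^{O_\eta(1)}$ labels and pairwise costs in $\{0,\infty\}$ for which estimating the maximum score within $n/3$ requires $n^{1-\eta}$ evaluations.*

*Proof.* Fix an integer $m\ge\max(2,2/\eta)$ and a large prime $b$. Put

$$d=\lfloor b^{1-1/m}\rfloor,\qquad \rho=d/b,\qquad J=2m^2,\qquad K=J-2m.$$

*Instances.* An instance of height zero is a score in $\{0,1\}$. An instance of height $H+1$ consists of a sub-instance of height $H$ for each child $i\in\mathbb F_b$ and each symbol $x\in\mathbb F_b^K$.

An action is a tuple $(a_1,\dots,a_K)$ of polynomials of degree less than $d$. At child $i$ it selects the symbol $(a_1(i),\dots,a_K(i))$. The value of an instance is the maximum, over actions, of the average value of the selected sub-instances.

This is a model on the complete $b$-ary tree. A vertex's label records the symbols on its path from the root, together with its action. The pairwise costs force each child to extend this history correctly. Only the leaves have nonzero scores, and a leaf's score map lists its scores for all histories. The maximum score is the value times the number of leaves.

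Say that two distributions on instances *agree below $Q$* if, for every set of fewer than $Q$ leaves, they give the same joint law to the score maps of those leaves. No adaptive algorithm making fewer than $Q$ evaluations can distinguish them.

*Amplification.* Suppose that distributions Yes and No agree below $Q$, that Yes always has value one, and that No always has value at most $v$. We construct a new pair, $J$ levels higher, that agrees below $d^KQ$. Its values are one and at most $v+2^Jb^{-2}$.

For $j=0,\dots,J$, we define distributions $\mathcal D_j(t)$ with types $t\in\{0,\dots,K,\infty\}$. Let $\mathcal D_0(0)$ be No, and let every other $\mathcal D_0(t)$ be Yes.

To sample $\mathcal D_{j+1}(t)$, first choose independent uniform polynomials $s_1,\dots,s_K$ of degree less than $d$. If $1\le t\le K$, add the monomial $X^d$ to $s_t$. Let $\mu(i,x)$ be the number of leading coordinates in which $x$ agrees with $(s_1(i),\dots,s_K(i))$, with $\mu=\infty$ if all coordinates agree. Then draw each sub-instance $(i,x)$ independently from $\mathcal D_j(\min(t,\mu(i,x)))$.

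Type $\infty$ has value one, by choosing the action $(s_1,\dots,s_K)$. Type zero has value at most $v$. For $1\le t\le K$, any $a_t$ agrees with $s_t$ at no more than $d$ points. Thus every selected sub-instance has type at most $t$, and at least a $1-\rho$ fraction have type at most $t-1$. By induction, the value of $\mathcal D_j(t)$ is at most

$$v+\Pr\big(\mathrm{Bin}(j,1-\rho)<t\big).$$

For $j=J$ and $t=K$, this is at most $v+2^J\rho^{2m}\le v+2^Jb^{-2}$.

Next we show, by induction on $j$, that $\mathcal D_j(t)$ and $\mathcal D_j(\infty)$ agree below $d^tQ$ for every finite $t$. This is clear for $j=0$. For the inductive step, observe a set of fewer than $d^tQ$ leaves.

In $\mathcal D_{j+1}(\infty)$, we may replace every sub-instance type above $t$ by $t$ without changing the observed law. If $t=0$, we are done. Otherwise, the two experiments now differ only in the law of $s_t$.

At a child with fewer than $d^{t-1}Q$ observed leaves, we may further replace type $t$ by $t-1$ in both experiments. The observations there no longer depend on $s_t$. Fewer than $d$ other children remain, and the values of $s_t$ at those children are independent and uniform in both experiments. The observed laws are therefore equal.

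The required pair is $\mathcal D_J(\infty)$ and $\mathcal D_J(K)$.

*Iteration.* Start with the scores one and zero, which agree below $Q=1$, and amplify $b$ times. The tree has $b^{Jb}\ge(1-1/b)n$ leaves. The two values are one and at most $2^J/b$, so an estimate within $n/3$ distinguishes the distributions when $b$ is large. However, they agree below

$$d^{Kb}=n^{(1-1/m)^2-o(1)}\ge n^{1-\eta}.$$

There are $O(n^K)$ histories and $b^{dK}\le n$ actions, so the number of labels is polynomial in $n$. ∎

# Chapter 6: Conclusions

We have proved a worst-case form of the hypothesis that matching can be nearly independent of the number of parts. With bounded scores and bounded stiffness, $n^{o(1)}\log k$ filters determine all root scores within $\varepsilon n$. This holds for linear springs on every tree, and for quadratic springs on chains and on trees of logarithmic depth. The saving requires both a small chance of inadmissibility and a restriction on the pairwise costs.

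Two cases remain unresolved. For quadratic springs on general deep trees, long flexible paths can alternate with stiff branching regions, and a piece no longer has a single length scale. For grammars whose choices are nested to unbounded depth, the overheads in Theorem 9 multiply too often. Either extension would need a new way to ensure that the default action is nearly right at most levels.
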